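# A short proof of the Bernstein–von Mises theorem, with application to multivariate extreme value distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotic theory of Dombry, Engelke and Oesting for Bayesian inference on max-stable distributions rests on the Bernstein–von Mises theorem for models that are differentiable in quadratic mean and admit uniformly consistent tests. In this paper, we give a short, self-contained proof of that theorem, including the efficiency of the posterior median. We multiply the unnormalized posterior by one random weight and apply dominated convergence on the whole local parameter space. The proof uses no stochastic expansion of the log-likelihood, no contiguity, no conditioning on growing balls and no argmax theorem. It also needs no moment condition on the prior. We recover the applications to the standard max-stable models, and extend the result for the Dirichlet model from almost every parameter to every parameter.

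## 1. Introduction

Max-stable distributions describe the joint behavior of componentwise maxima. Their likelihoods are sums over all partitions of the coordinates and are hard to evaluate. Dombry, Engelke and Oesting (2017), referred to as DEO below, treat the partitions as latent variables in order to sample from the posterior based on the full likelihood. Their Theorem 1, the Bernstein–von Mises theorem, states that this posterior is asymptotically normal and that its median is efficient. Their Proposition 1 derives the testing hypothesis of the theorem from a condition on pairwise extremal coefficients.

The theorem is due to Le Cam (see Le Cam and Yang, 2000). DEO quote it from van der Vaart (1998, Theorems 10.1 and 10.8), whose proof is the simplest we know under these hypotheses. That proof has five stages.

1. A stochastic expansion of the log-likelihood gives local asymptotic normality, and Le Cam's first lemma then gives contiguity.
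2. For sample size $N$ and any $M_N\to\infty$, exponentially powerful tests are built against alternatives at distance at least $M_N/\sqrt N$.
3. After passing to a contiguous mixture, these tests remove the posterior mass of those alternatives.
4. The posterior and the normal law are conditioned on a ball and compared through Jensen's inequality and contiguity. The radius is then sent slowly to infinity.
5. Further tail bounds and an argmax theorem give the limit of the median.

More direct arguments exist when the likelihood can be controlled pathwise, through smoothness (Bickel and Yahav, 1969) or concavity (Brunel, 2026). Differentiability in quadratic mean at a single point gives no such control.

In this paper we control the likelihood in expectation instead. We exhibit a random weight that does not depend on the parameter and stays away from zero in probability. After multiplication by this weight, the likelihood ratio at $\theta_0+h/\sqrt N$ has expectation at most $e^{1-c|h|}$ for $|h|\le\sqrt N$. The bound is integrable, so it suffices to find the limit for each fixed $h$, which amounts to computing one inner product. The center of the posterior, its tails and its normalizing constant are all handled by the same estimate.

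The ingredients are classical. The use of a bounded version of the score and the repetition of one test over blocks come from van der Vaart (1998, Lemma 10.3). Integrating a change of measure against the prior goes back to Schwartz (1965), and local approximation by exponential families to Le Cam (1960). Proving $L^1$ convergence before normalizing is the strategy of Bickel and Yahav (1969). The convexity argument for the median is of the kind described by Hjort and Pollard (1993). Our contribution is the weighted dominated convergence argument that joins them.

Section 2 fixes the setting, and Section 3 contains the theorem and its complete proof. Section 4 treats the max-stable examples, with proofs in Appendix A. Section 5 closes with a brief discussion.

## 2. Methodology

### 2.1. Max-stable distributions and extremal coefficients

A max-stable vector $Z=(Z_1,\dots,Z_k)$ with unit Fréchet margins has distribution function $e^{-V}$, where $V$ is the exponent function. Its pairwise extremal coefficients $\tau_{ij}\in[1,2]$ are determined by
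$$\mathbb P(Z_i\vee Z_j\le z)=e^{-\tau_{ij}/z},\qquad z>0 .$$
In a parametric model we write $\tau(\theta)=(\tau_{ij}(\theta))_{i<j}$.

### 2.2. Bayesian inference and differentiability in quadratic mean

Let $\{f_\theta,\ \theta\in\Theta\}$, with $\Theta\subset\mathbb R^p$, be any jointly measurable family of probability densities with respect to a $\sigma$-finite measure. Let $\theta_0$ be an interior point of $\Theta$. Under $\mathbb P_\theta$, the observations $Z^{(1)},Z^{(2)},\dots$ are independent with density $f_\theta$. We write $f$, $\mathbb P$ and $\mathbb E$ when $\theta=\theta_0$. The Euclidean norm is $|\cdot|$, and $\|\nu\|_{TV}$ is the total mass of the variation of a signed measure $\nu$.

The model is *differentiable in quadratic mean* at $\theta_0$ if there is a score function $\ell$, with $\mathbb E|\ell|^2<\infty$, such that
$$\sqrt{f_{\theta_0+u}}=\bigl(1+\tfrac12u^\top\ell\bigr)\sqrt f+o(|u|)\quad\text{in }L^2,\qquad u\to0. \tag{1}$$
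The Fisher information is $I_{\theta_0}=\mathbb E[\ell\ell^\top]$. For any bounded, possibly vector-valued function $b$ of one observation, (1) gives
$$\mathbb E_{\theta_0+u}b-\mathbb Eb=\int b\,\bigl(\sqrt{f_{\theta_0+u}}-\sqrt f\bigr)\bigl(\sqrt{f_{\theta_0+u}}+\sqrt f\bigr)=\mathbb E[b\,\ell^\top]u+o(|u|). \tag{2}$$
The choice $b=1$ shows that $\mathbb E\ell=0$.

The likelihood ratio $L_N(\theta)=\prod_{l=1}^N(f_\theta/f)(Z^{(l)})$ is defined $\mathbb P$-almost surely. Every statistic $W\ge0$ of the first $N$ observations satisfies
$$\mathbb E[W L_N(\theta)]\le\mathbb E_\theta W. \tag{3}$$

Given a prior probability $\pi_{\rm prior}$, the posterior $\pi_{\rm post}$ is the normalization of $L_N(\theta)\pi_{\rm prior}(d\theta)$. Fix any norm $\|\cdot\|$ on $\mathbb R^p$. A *median* of a probability measure $Q$ is a minimizer of the convex, coercive function
$$M_Q(t)=\int\bigl(\|x-t\|-\|x\|\bigr)\,Q(dx).$$
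The $\ell^1$ norm gives the componentwise median and the Euclidean norm gives the spatial median. We denote by $\hat\theta_N^{Bayes}$ any measurable choice of median of $\pi_{\rm post}$.

## 3. Asymptotic results

**Theorem 1 (Bernstein–von Mises).** *Assume the following.*

1. *The model is differentiable in quadratic mean at $\theta_0$, and $I_{\theta_0}$ is non-singular.*
2. *For every $\varepsilon>0$ there are tests $\phi_N=\phi_N(Z^{(1)},\dots,Z^{(N)})\in\{0,1\}$ with*
$$\mathbb E\phi_N\to0,\qquad \sup_{\|\theta-\theta_0\|_\infty\ge\varepsilon}\mathbb E_\theta(1-\phi_N)\to0. \tag{4}$$
3. *In a neighborhood of $\theta_0$ the prior has a Lebesgue density $q$, which is continuous and positive at $\theta_0$.*

*Put $\Delta_N=N^{-1/2}\sum_{l=1}^NI_{\theta_0}^{-1}\ell(Z^{(l)})$. Then, under $\mathbb P$,*
$$\bigl\|\pi_{\rm post}-\mathcal N\bigl(\theta_0+N^{-1/2}\Delta_N,\;N^{-1}I_{\theta_0}^{-1}\bigr)\bigr\|_{TV}\to0\quad\text{in probability}, \tag{5}$$
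*and*
$$\sqrt N\bigl(\hat\theta_N^{Bayes}-\theta_0\bigr)=\Delta_N+o_{\mathbb P}(1)\xrightarrow{\ d\ }\mathcal N\bigl(0,I_{\theta_0}^{-1}\bigr). \tag{6}$$

**Remark 1.** The statement in DEO also assumes that the prior has a finite mean and that $\theta\mapsto\sqrt{f_\theta(z)}$ is differentiable at $\theta_0$ for almost every $z$. Neither assumption is needed. Under the second one, $\ell=\partial_\theta\log f_{\theta_0}$ almost surely, because the difference quotients in (1) converge almost everywhere along a subsequence. Thus $\Delta_N$ is the centering used by DEO.

For the proof we replace $\theta$ by $I_{\theta_0}^{1/2}(\theta-\theta_0)$. This preserves the hypotheses and the conclusions, since the norm defining the median is arbitrary. We may therefore assume that $\theta_0=0$ and that $I_{\theta_0}$ is the identity. Set
$$G_N(h)=\exp\bigl(h^\top\Delta_N-\tfrac12|h|^2\bigr),\qquad B_N=\Bigl\{\max_{l\le N}|\ell(Z^{(l)})|\le\sqrt N\Bigr\}.$$
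The first lemma provides the dominating function, and the second the pointwise limit.

**Lemma 1.** *There are $c>0$ and vector-valued statistics $T_N$ such that, for all large $N$, we have $\mathbb E|T_N|^2\le1$ and*
$$\mathbb E_\theta e^{-|T_N|}\le\exp\bigl\{1-c\sqrt N\,(|\theta|\wedge1)\bigr\}\qquad\text{for all }\theta\in\Theta .$$

*Proof.* Let $b=\ell/(1+|\ell|)$. The matrix $\mathbb E[b\ell^\top]=\mathbb E[\ell\ell^\top/(1+|\ell|)]$ is positive definite. By (2), there are $a,\varepsilon>0$ such that $|\mathbb E_\theta b-\mathbb Eb|\ge a|\theta|$ for $|\theta|<\varepsilon$. By (4), there is an $m$ such that $\mathbb E_\theta\phi_m-\mathbb E\phi_m\ge1/2$ for $|\theta|\ge\varepsilon$. Centering and rescaling the vector $(b(Z^{(1)}),\phi_m)$ thus gives a function $g$ of $m$ observations and a constant $c_0>0$ with
$$|g|\le1,\qquad\mathbb Eg=0,\qquad|\mathbb E_\theta g|\ge c_0(|\theta|\wedge1)\quad\text{for all }\theta\in\Theta.$$

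For $N\ge m$, evaluate $g$ on $n=\lfloor N/m\rfloor$ disjoint blocks of the sample, and let $T_N$ be the sum of these values divided by $\sqrt n$. Then $\mathbb E|T_N|^2\le1$. Given $\theta$, choose a unit vector $v$ with $v^\top\mathbb E_\theta g=|\mathbb E_\theta g|$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
$$\mathbb E_\theta e^{-|T_N|}\le\Bigl(\mathbb E_\theta e^{-v^\top g/\sqrt n}\Bigr)^n\le\Bigl(1-\frac{|\mathbb E_\theta g|}{\sqrt n}+\frac1n\Bigr)^n\le e^{1-\sqrt n\,|\mathbb E_\theta g|}.$$
As $n\ge N/(2m)$, we can take $c=c_0/\sqrt{2m}$. ∎

**Lemma 2.** *For each $h\in\mathbb R^p$,*
$$\mathbb E\bigl|L_N(h/\sqrt N)-1_{B_N}G_N(h)\bigr|\to0 .$$
*In particular, the case $h=0$ gives $\mathbb P(B_N)\to1$.*

*Proof.* Let $r_N=e^{h^\top\ell/(2\sqrt N)}\,1_{\{|\ell|\le\sqrt N\}}$. For a constant $C$ depending only on $h$,
$$\sqrt N\,|r_N-1|\le C|\ell|,\qquad N\,\bigl|r_N^2-1-h^\top\ell/\sqrt N\bigr|\le C|\ell|^2 .$$
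These bounds follow from Taylor's formula where $|\ell|\le\sqrt N$, and from $r_N=0$ elsewhere. Dominated convergence and $\mathbb E\ell=0$ now give
$$\sqrt N(r_N-1)\sqrt f\to\tfrac12h^\top\ell\sqrt f\quad\text{in }L^2,\qquad N(\mathbb Er_N^2-1)\to\tfrac12|h|^2 .$$

Put $u_N=\sqrt{f_{h/\sqrt N}}$ and $v_N=e^{-|h|^2/(4N)}r_N\sqrt f$. The first limit and (1) give $\|u_N-v_N\|_2^2=o(1/N)$. The second gives $\|v_N\|_2^2=1+o(1/N)$. Since $\|u_N\|_2=1$, it follows that $\langle u_N,v_N\rangle=1+o(1/N)$. The $N$-fold products therefore satisfy
$$\bigl\|u_N^{\otimes N}-v_N^{\otimes N}\bigr\|_2^2=1+\|v_N\|_2^{2N}-2\langle u_N,v_N\rangle^N\to0 .$$
By the Cauchy–Schwarz inequality, the difference of their squares tends to $0$ in $L^1$. These squares are $f_{h/\sqrt N}^{\otimes N}$ and $1_{B_N}G_N(h)f^{\otimes N}$. Restricting the integral to $\{f^{\otimes N}>0\}$ proves the claim. ∎

*Proof of Theorem 1.* Choose $\delta\in(0,1]$ such that the ball $\{|\theta|<\delta\}$ lies in $\Theta$ and the prior has a density $q\le K<\infty$ on it. Let $\nu_N$ be the image of the measure $N^{p/2}L_N(\theta)\pi_{\rm prior}(d\theta)$ under $\theta\mapsto h=\sqrt N\theta$, and let $\gamma_N(dh)=q(0)G_N(h)\,dh$. The normalization of $\nu_N$ is the posterior law of $h$, and that of $\gamma_N$ is $\mathcal N(\Delta_N,\mathrm{Id})$. We have
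$$R_N:=\|\nu_N-\gamma_N\|_{TV}\le\int_{\mathbb R^p}D_N(h)\,dh+N^{p/2}\int_{|\theta|\ge\delta}L_N(\theta)\,\pi_{\rm prior}(d\theta),$$
where
$$D_N(h)=\bigl|1_{\{|h|<\delta\sqrt N\}}\,q(h/\sqrt N)L_N(h/\sqrt N)-q(0)G_N(h)\bigr| .$$

Introduce the weight
$$W_N=1_{B_N}\exp\bigl(-|T_N|-|\Delta_N|^2\bigr).$$
Inequality (3) with Lemma 1, and the inequality $h^\top\Delta_N\le|\Delta_N|^2+|h|^2/4$, give respectively
$$\mathbb E[W_NL_N(\theta)]\le e^{1-c\sqrt N(|\theta|\wedge1)},\qquad W_NG_N(h)\le e^{-|h|^2/4}. \tag{7}$$
Hence, by Fubini's theorem,
$$\mathbb E[W_NR_N]\le\int_{\mathbb R^p}\mathbb E[W_ND_N(h)]\,dh+N^{p/2}e^{1-c\delta\sqrt N}. \tag{8}$$
By (7), the integrand is at most $K(e^{1-c|h|}+e^{-|h|^2/4})$. For fixed $h$ and large $N$ it is also at most
$$K\,\mathbb E\bigl|L_N(h/\sqrt N)-1_{B_N}G_N(h)\bigr|+\bigl|q(h/\sqrt N)-q(0)\bigr|,$$
which tends to $0$ by Lemma 2. Dominated convergence yields $\mathbb E[W_NR_N]\to0$. Since $\mathbb P(B_N)\to1$ and $\mathbb E(|T_N|+|\Delta_N|^2)\le1+p$, the weight is bounded away from $0$ in probability. Thus $R_N\to0$ in probability.

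The total mass of $\gamma_N$ is $q(0)(2\pi)^{p/2}e^{|\Delta_N|^2/2}\ge q(0)$, and that of $\nu_N$ differs from it by at most $R_N$. On the event $\{R_N<q(0)\}$ the posterior is therefore well defined, and
$$\Bigl\|\frac{\nu_N}{\nu_N(\mathbb R^p)}-\frac{\gamma_N}{\gamma_N(\mathbb R^p)}\Bigr\|_{TV}\le\frac{|\nu_N(\mathbb R^p)-\gamma_N(\mathbb R^p)|+R_N}{\gamma_N(\mathbb R^p)}\le\frac{2R_N}{q(0)} .$$
This proves (5).

For (6), let $Q_N$ be the posterior law of $h-\Delta_N$, and let $Q=\mathcal N(0,\mathrm{Id})$. By symmetry,
$$2M_Q(t)=\int\bigl(\|x-t\|+\|x+t\|-2\|x\|\bigr)\,Q(dx).$$
For $t\ne0$ the integrand is non-negative, and positive near $x=0$, so $M_Q(t)>0=M_Q(0)$. By compactness of spheres and convexity, for each $\varepsilon>0$ there is $\eta>0$ such that $M_Q(t)\ge\eta\|t\|$ whenever $\|t\|\ge\varepsilon$. For such $t$,
$$M_{Q_N}(t)\ge\bigl(\eta-\|Q_N-Q\|_{TV}\bigr)\|t\| .$$
Since $M_{Q_N}(0)=0$, (5) shows that, with probability tending to one, every median of $Q_N$ has norm less than $\varepsilon$. One of these medians is $\sqrt N\hat\theta_N^{Bayes}-\Delta_N$. The central limit theorem for $\Delta_N$ completes the proof. ∎

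We now return to the original parametrization. For max-stable models, two of the hypotheses can be checked on the extremal coefficients. Part (i) below is Proposition 1 of DEO. We prove it by their Chebyshev argument, applied to indicator functions.

**Proposition 1.** *Consider a max-stable model with unit Fréchet margins.*

*(i) Tests satisfying (4) exist for every $\varepsilon>0$ such that*
$$\inf_{\|\theta-\theta_0\|_\infty\ge\varepsilon}\ \max_{i<j}|\tau_{ij}(\theta)-\tau_{ij}(\theta_0)|>0 . \tag{9}$$

*(ii) If (1) holds, then $\tau$ is differentiable at $\theta_0$. If moreover $D\tau(\theta_0)$ is injective, then $I_{\theta_0}$ is non-singular.*

*Proof.* The vector $\psi=(1_{\{Z_i\vee Z_j\le1\}})_{i<j}$ has mean $\mathbb E_\theta\psi=(e^{-\tau_{ij}(\theta)})_{i<j}$.

(i) As $\tau_{ij}\in[1,2]$, condition (9) gives $\kappa>0$ with $|\mathbb E_\theta\psi-\mathbb E\psi|\ge2\kappa$ for $\|\theta-\theta_0\|_\infty\ge\varepsilon$. Reject when the sample mean $\bar\psi_N$ satisfies $|\bar\psi_N-\mathbb E\psi|\ge\kappa$. An error of either kind requires $\bar\psi_N$ to deviate from its true mean by at least $\kappa$. This has probability at most $k^2/(N\kappa^2)$.

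(ii) Differentiability follows from (2) with $b=\psi$. If $I_{\theta_0}v=0$, then $v^\top\ell=0$ almost surely, and (2) gives $D\tau(\theta_0)v=0$. ∎

## 4. Examples

Throughout this section the prior satisfies hypothesis 3 of Theorem 1. We consider the same models as DEO. Like them, we take differentiability in quadratic mean from Dombry et al. (2016, Propositions 4.1, 4.2, 4.3 and 4.5). Those results state that (1) holds at every point of each of the four parameter spaces in Sections 4.1–4.3.

### 4.1. The logistic model

Here $V(z)=(\sum_iz_i^{-1/\theta})^\theta$ with $\theta\in(0,1)$, and $\tau_{ij}=2^\theta$.

### 4.2. The Dirichlet model

The model of Coles and Tawn (1991) has parameter $\theta=(\alpha_1,\dots,\alpha_k)\in(0,\infty)^k$ and exponent function $V(z)=\mathrm E[\max_iY_i/z_i]$. The $Y_i$ are independent Gamma variables with shapes $\alpha_i$ and mean $1$.

### 4.3. The extremal-$t$ and Hüsler–Reiss models

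For fixed $\nu>0$, the extremal-$t$ model (Opitz, 2013) is parametrized by the entries $\rho_{ij}$, $i<j$, of a positive definite correlation matrix. The Hüsler–Reiss model (Hüsler and Reiss, 1989) is parametrized by the entries $\lambda_{ij}^2$, $i<j$, of a symmetric, strictly conditionally negative definite matrix with zero diagonal. Their extremal coefficients are, respectively,
$$\tau_{ij}=2F_{\nu+1}\left(\sqrt{(\nu+1)\frac{1-\rho_{ij}}{1+\rho_{ij}}}\right)\qquad\text{and}\qquad\tau_{ij}=2\Phi(\lambda_{ij}), \tag{10}$$
where $F_{\nu+1}$ is the Student distribution function with $\nu+1$ degrees of freedom and $\Phi$ is the standard normal one.

**Proposition 2.** *Conclusions (5) and (6) hold at every parameter $\theta_0$ of the logistic model, the Dirichlet model with $k\ge3$, the extremal-$t$ model with fixed $\nu$, and the Hüsler–Reiss model.*

**Remark 2.** For the Dirichlet model, DEO obtain the result for almost every $\theta_0$ and conjecture in a remark that it holds for all $\theta_0$.

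### 4.4. The Schlather and Brown–Resnick processes

Let $t_1,\dots,t_k\in\mathbb R^d$ be distinct sites, and let $\theta=(s,\alpha)$ with $s>0$. At these sites, the Schlather process gives the extremal-$t$ model with
$$\nu=1,\qquad\rho_{ij}=\exp(-|t_i-t_j|^\alpha/s),\qquad0<\alpha\le2.$$
The Brown–Resnick process gives the Hüsler–Reiss model with
$$\lambda_{ij}^2=|t_i-t_j|^\alpha/(4s),\qquad0<\alpha<2.$$

**Corollary 1.** *If the distances between the sites are not all equal, then (5) and (6) hold for both processes at every $\theta_0\in(0,\infty)\times(0,2)$.*

The boundary value $\alpha=2$ is excluded as a true parameter by the hypothesis on the prior, both here and in DEO.

## 5. Discussion

The weight $W_N$ can be used because it multiplies the whole unnormalized posterior and so cancels on normalization. Its factor $e^{-|T_N|}$ penalizes each alternative according to its distance from $\theta_0$. This is why no radius $M_N$ has to be chosen, and why a single test at a single sample size is enough. For max-stable models satisfying (9) for all $\varepsilon$, even that test can be replaced in Lemma 1 by the vector $\psi$, with $m=1$.

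The same estimate covers the posterior mean when the prior has a finite mean. Inserting a factor $1+|h|$ in the derivation of (8) keeps the dominating function integrable and multiplies the last term by $O(\sqrt N)$. Hence $\int(1+|h|)\,d|\nu_N-\gamma_N|\to0$ in probability. After normalization, the posterior mean also satisfies (6).

## Appendix A: Proofs postponed from Section 4

Given (1), Theorem 1 and Proposition 1 leave two properties to verify:

- **(a)** $\tau(\theta_n)\to\tau(\theta_0)$ implies $\theta_n\to\theta_0$. This is (9) for all $\varepsilon>0$.
- **(b)** $D\tau(\theta_0)$ is injective.

### A.1. Proof of Proposition 2

In the logistic, extremal-$t$ and Hüsler–Reiss models, each coordinate of $\theta$ determines one coefficient $\tau_{ij}$ through a smooth function on an interval with non-vanishing derivative. This gives (a) and (b).

In the Dirichlet model, $\tau_{ij}=H(\alpha_i,\alpha_j)$ with $H(a,b)=\mathrm E[Y\vee Y']$. Here $Y$ and $Y'$ are independent with densities $p_a$ and $p_b$, where $p_a(y)=a^ay^{a-1}e^{-ay}/\Gamma(a)$. DEO show by convex ordering that $H$ is strictly decreasing; see also Corradini and Strokorb (2022). We show that its partial derivatives are negative everywhere, by a sign-change argument in the manner of Karlin and Novikoff (1963).

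Differentiation under the integral shows that $H$ is continuously differentiable, with $\partial_aH=\mathrm E[\varphi(Y)\sigma(Y)]$, where
$$\varphi(y)=\mathrm E[y\vee Y'],\qquad\sigma(y)=\partial_a\log p_a(y)=\log y-y+\text{const}.$$
Differentiating the identities $\int p_a=\int yp_a=1$ gives $\mathrm E\sigma(Y)=\mathrm E[Y\sigma(Y)]=0$. The function $\sigma$ is strictly concave, has mean zero, and tends to $-\infty$ at $0$ and at $\infty$. It is therefore positive between two points $0<y_1<y_2$ and negative outside $[y_1,y_2]$.

The function $\varphi$ is strictly convex, since $\varphi''=p_b$. Let $A$ be the affine function that agrees with $\varphi$ at $y_1$ and $y_2$. Then $\varphi-A$ and $\sigma$ have opposite signs away from these two points, so
$$\partial_aH=\mathrm E\bigl[(\varphi-A)(Y)\,\sigma(Y)\bigr]<0 .$$
By symmetry, $\partial_bH<0$.

As in DEO, we now use the fact that among three real numbers, two have a non-negative product. Write $\theta_0=(\alpha_1,\dots,\alpha_k)$. If $D\tau(\theta_0)v=0$, then
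$$\partial_aH(\alpha_i,\alpha_j)\,v_i+\partial_bH(\alpha_i,\alpha_j)\,v_j=0\qquad\text{for all }i\ne j.$$
A pair with $v_iv_j\ge0$ must vanish, and then every other coordinate vanishes too. This proves (b).

For (a), let $\theta_n=(\beta_{n,1},\dots,\beta_{n,k})$ satisfy $\tau(\theta_n)\to\tau(\theta_0)$. Every subsequence has a further subsequence along which $(\beta_{n,i}-\alpha_i)(\beta_{n,j}-\alpha_j)\ge0$ for one fixed pair $i\ne j$. Along it, monotonicity gives
$$|H(\beta_{n,i},\alpha_j)-H(\alpha_i,\alpha_j)|\le|H(\beta_{n,i},\beta_{n,j})-H(\alpha_i,\alpha_j)|\to0,$$
so $\beta_{n,i}\to\alpha_i$. For $l\ne i$ and $0<\varepsilon<\alpha_l$, we then eventually have
$$H(\beta_{n,i},\alpha_l+\varepsilon)<H(\beta_{n,i},\beta_{n,l})<H(\beta_{n,i},\alpha_l-\varepsilon),$$
because the three terms have strictly ordered limits. Hence $\beta_{n,l}\to\alpha_l$ along this subsequence, and (a) follows. ∎

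### A.2. Proof of Corollary 1

The function $\exp(-|x|^\alpha/s)$ is the Fourier transform of an isotropic stable density. For $\alpha<2$, the function $|x|^\alpha$ is a positive multiple of $\int(1-\cos\xi^\top x)|\xi|^{-d-\alpha}\,d\xi$. Since the sites are distinct, $\sum_ja_je^{\mathrm i\xi^\top t_j}$ is non-zero for almost every $\xi$ unless all $a_j$ vanish. It follows that $(\rho_{ij})$ is positive definite and $(\lambda_{ij}^2)$ is strictly conditionally negative definite. Both matrices depend smoothly on $(s,\alpha)$, so (1) follows from the models of Section 4.3 by the chain rule.

Choose two pairs of sites at distances $d_1\ne d_2$, and put $x_r=\alpha\log d_r-\log s$ for $r=1,2$. The map $(s,\alpha)\mapsto(x_1,x_2)$ is a diffeomorphism from $(0,\infty)\times\mathbb R$ onto $\mathbb R^2$. For the $r$th pair we have $\rho=\exp(-e^{x_r})$ or $\lambda^2=e^{x_r}/4$. By (10), its extremal coefficient is a smooth function of $x_r$ with non-vanishing derivative. This gives (a) and (b). ∎
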